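# Single-Life Reinforcement Learning for Omega-Regular and Mean-Payoff Objectives: Beyond Absolute Liveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns without resets produces one infinite run, and its early mistakes remain part of that run. Kazemi et al. therefore restrict continuing reinforcement learning to absolute liveness specifications, whose models survive the addition of any finite prefix. We ask which ω-regular specifications can actually be met in one life in an unknown communicating Markov decision process (MDP), and how much is lost on the others.

We assign to every ω-regular language a depth $d\in\mathbb N\cup\{\infty\}$, defined by a pattern of three ultimately periodic words. With at most $m\ge2$ actions per state, the largest fraction of the optimal satisfaction probability that a learner can guarantee is exactly $m^{-d}$. The languages of depth zero, which we call *forgiving*, strictly include absolute liveness. They are exactly the languages that obey a zero–one law on communicating MDPs, and a bounded number of resets does not enlarge the class. Recognizing them is NL-complete for deterministic parity automata and PSPACE-complete for LTL. We extend the average-reward translation of Kazemi et al., including its lexicographic version, to the whole class. Finally, we show that one life suffices to attain the exact lexicographic optimum if and only if a random walk is already optimal for the specification.

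## 1 Introduction

In episodic reinforcement learning (RL), a failed attempt at a specification is discarded at the next reset. In continuing RL nothing is discarded. Even if the agent can return to every state of the environment, it may be unable to undo the effect of its history on the specification.

### 1.1 Why Absolute Liveness?

Kazemi et al. (2022, 2026) avoid this difficulty by working with *absolute liveness* specifications (Sistla 1994), the nonempty languages that are closed under adding prefixes. They translate these into average-reward objectives on communicating MDPs, and they observe that the optimal satisfaction probability is always zero or one.

Absolute liveness is sufficient for learning in one life, but it is not necessary. The formula $\mathsf F p\to\mathsf{GF}p$ requires a site that is visited once to be patrolled forever. Adding a prefix can falsify it, yet a random walk satisfies it in every communicating MDP. The requirement that a switch be toggled a finite and even number of times is also sensitive to prefixes, but an agent can cancel an unwanted excursion by repeating it.

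Ordinary liveness, on the other hand, is not enough. Under $\mathsf G(r\to\mathsf F g)$, an exploring agent may issue a request that its environment can never grant.

### 1.2 Forgiving Specifications

The two positive examples show two ways of recovering from a mistake, and these turn out to be the only two. Absolute liveness asks that $uv^\omega\in\mathcal L$ imply $xuv^\omega\in\mathcal L$. The exact condition is that, for all nonempty words $x,u,v,y$ such that $x$ and $u$ have the same first letter,

$$uv^\omega\in\mathcal L\quad\Longrightarrow\quad (x^Nuv^Ny)^N x^N\,uv^\omega\in\mathcal L\ \ \text{ or }\ \ (x^Nuv^Ny)^\omega\in\mathcal L ,$$

where $N$ is a large factorial. Here $x$ is a mistake, $uv^\omega$ is a winning plan, and $y$ leads back to the start. Either the plan still wins after many rounds of erring and retrying, or erring and retrying forever wins.

### 1.3 Contributions

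1. We determine the optimal single-life competitive ratio of every ω-regular specification, on communicating MDPs (Theorem 4.5) and on weakly communicating MDPs (Theorem 4.7).
2. We prove that the condition above is equivalent to optimal learning in one life, to the zero–one law, and to almost-sure learning with boundedly many resets (Theorem 4.6).
3. We settle the complexity of checking it (Theorem 3.5). For LTL it is PSPACE-complete. In comparison, checking liveness is EXPSPACE-complete (Kupferman and Vardi 2015), and checking one given MDP against a formula is 2EXPTIME-complete (Courcoubetis and Yannakakis 1995).
4. We give a model-free average-reward translation for all forgiving specifications (Theorem 5.1). We also characterize the specifications for which the exact lexicographic optimum can be attained in one life (Theorem 5.2).

### 1.4 Organization

Section 2 fixes notation and states the problems. Section 3 defines the depth and shows how to compute it. Sections 4 and 5 treat qualitative and lexicographic objectives. Section 6 reviews related work, and Section 7 concludes.

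## 2 Preliminaries and Problem Statement

### 2.1 The Environment: Markov Decision Processes

An MDP $\mathcal M=(S,s_0,A,T,AP,L)$ has finitely many states, finite nonempty action sets $A(s)$, transition distributions $T(s,a)$, and a labeling $L:S\to\Sigma=2^{AP}$. It is *deterministic* if every $T(s,a)$ is a point distribution.

A *path* is a sequence of consecutive transitions of positive probability. Its *length* is the number of transitions. Its *label* lists the labels of all its states except the last, so labels concatenate when paths do. A *history* is a finite path from $s_0$, and a *run* is an infinite one.

An *end-component* is a nonempty sub-MDP that is closed under its own actions and strongly connected. A *bottom component* is a bottom strongly connected component of the transition graph, taken with all its actions. The MDP is *communicating* if its graph is strongly connected, and *weakly communicating* if it has exactly one maximal end-component.

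**Fact 1** (conditional Borel–Cantelli lemma; de Alfaro 1997). Almost surely, an event that is offered infinitely often with conditional probability bounded away from zero occurs infinitely often. In particular, under any strategy, the state–action pairs taken infinitely often almost surely form an end-component.

### 2.2 Qualitative Objectives: Parity Automata

Fix an ω-regular language $\mathcal L\subseteq\Sigma^\omega$ and a complete deterministic parity automaton $\mathcal D=(\Sigma,Q,q_0,\delta,\Omega)$ for it. The automaton accepts if the largest priority $\Omega(q)$ seen infinitely often is even.

In the product $\mathcal M\times\mathcal D$, action $a$ leads from $(s,q)$ to $(s',\delta(q,L(s)))$ with probability $T(s,a)(s')$. The state $(s,q)$ has label $L(s)$ and priority $\Omega(q)$. A path of $\mathcal M$ has a unique *lift* to the product once the starting automaton state is given. Histories and runs are lifted from $q_0$. An end-component of the product is *accepting* if its largest priority is even.

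For a history $h$, let $\mathrm{val}_{\mathcal M}(h)$ be the supremum, over strategies for continuing $h$, of the probability that the whole run has its label in $\mathcal L$. Write $\mathrm{val}_{\mathcal M}$ when $h$ has length zero. A set of product states is *reachable from $h$* if it is reachable from the end of the lift of $h$. By Fact 1, $\mathrm{val}_{\mathcal M}(h)>0$ if and only if an accepting end-component is reachable from $h$.

### 2.3 Quantitative Objectives: Average Reward

Given rewards $\rho:S\times A\times S\to[0,1]$, the *average reward* of a strategy is $\liminf_t \frac1t\mathbb E\sum_{i=1}^t\rho(s_{i-1},a_i,s_i)$. Let $\mathrm{lex}_{\mathcal M}$ be its supremum over the strategies that satisfy $\mathcal L$ with probability $\mathrm{val}_{\mathcal M}$.

**Fact 2** (Puterman 1994, Chapters 8–9). Inside an end-component $E$, the optimal average reward $g(E)$ is independent of the starting state. There is a function $\psi$ on the states of $E$ such that
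$$g(E)+\psi(z)=\max_a\ \mathbb E[\rho+\psi(z')\mid z,a],$$
where $a$ ranges over the actions of $E$ at $z$.

### 2.4 Learning in a Single Life and Problem Statements

A *learner* chooses a strategy knowing everything about $\mathcal M$ and $\rho$ except $T$. The strategy may use memory and randomization. It is judged on the one run that it produces, exploration included.

The *competitive ratio* $\mathrm{CR}_m(\mathcal L)$ is the supremum of the $\gamma\in[0,1]$ for which some learner satisfies $\mathcal L$ with probability at least $\gamma\cdot\mathrm{val}_{\mathcal M}$ on every communicating MDP with at most $m$ actions per state.

**Problem 1 (Single-Life Learnability).** Determine $\mathrm{CR}_m(\mathcal L)$, and decide whether it equals one.

**Problem 2 (Lexicographic Objectives).** Give an average-reward translation for every specification of ratio one. Determine for which specifications a learner can attain both $\mathrm{val}_{\mathcal M}$ and $\mathrm{lex}_{\mathcal M}$.

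## 3 Specifications Suitable for a Single Life

For nonempty words, write $w\equiv w'$ if, from every state of $\mathcal D$, they lead to the same state and visit the same set of states. This is a congruence. Replacing finitely or infinitely many disjoint factors of an ω-word by equivalent ones does not affect membership in $\mathcal L$.

Let $N$ be a positive multiple of $|Q|!$. Repeatedly reading $w$ from any state enters a cycle within $|Q|$ rounds, and the number of rounds in that cycle divides $N$. Hence the class of $w^N$ does not depend on the choice of $N$. In particular, $w^Nw^N\equiv w^N$.

**Definition 3.1 (Tests and Traps).** A *test* is a quadruple $(x,u,v,y)$ of nonempty finite words in which $x$ and $u$ have the same first letter. Its *depth* is the length of the longest common prefix of $x$ and $u$. Put $\bar x=x^N$, $\bar u=uv^Ny$, and
$$W_0=uv^\omega,\qquad W_1=(\bar x\bar u)^N\bar x\,uv^\omega,\qquad W_2=(\bar x\bar u)^\omega .$$
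The test is a *trap* if $W_0\in\mathcal L$ and $W_1,W_2\notin\mathcal L$.

**Definition 3.2 (Depth, Forgiveness, and Tolerance).** The *depth* $d(\mathcal L)$ is the supremum of the depths of the traps, or zero if there are none. The language is *forgiving* if $d(\mathcal L)=0$. It is *tolerant* if $W_0\in\mathcal L$ implies $W_2\in\mathcal L$ for every test.

These notions do not depend on $N$. Taking a common multiple shows that they do not depend on $\mathcal D$ either.

**Example 3.3.**

- Absolute liveness specifications are forgiving, because $W_0$ is a suffix of $W_1$. Among them, $\mathsf Fp$ and $\mathsf{GF}p$ are tolerant, and $\mathsf{FG}p$ is not.
- The formula $\mathsf Fp\to\mathsf{GF}p$ holds on every periodic word, so it is tolerant and hence forgiving. It is not an absolute liveness specification.
- The property "$p$ holds at a finite and even number of positions" is forgiving, since for even $N$ the prefix $(\bar x\bar u)^N\bar x$ contains an even number of such positions. It is neither tolerant nor an absolute liveness specification.
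- The formula $\mathsf X^kp$ has depth $k$.
- The formula $\mathsf G(r\to\mathsf Fg)$ has infinite depth. Take $x=\emptyset^k\{r\}$, $u=\emptyset^k$, and $v=y=\emptyset$.

### Computing the Depth

The exponent $N$ is too large to write down, so we eliminate it. Let $\mathcal C$ be the disjoint union of nondeterministic Büchi automata for $\mathcal L$ and its complement, with $n$ states in all and acceptance on transitions.

Regard $W_0,W_1,W_2$ as expressions in the variables $x,u,v,y$. A *skeleton* of an expression is a list of edges between states of $\mathcal C$. Each edge carries a variable and may be *marked*. Skeletons are built by four rules.

- A skeleton of a variable from $p$ to $q$ is the single edge $(p,q)$.
- A skeleton of $tt'$ is a skeleton of $t$ ending in some state, followed by a skeleton of $t'$ from that state.
- A skeleton of $t^N$ from $p$ to $q$ consists of three skeletons of $t$: from $p$ to some $r$, from $r$ to $r$, and from $r$ to $q$.
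- A skeleton of $t^\omega$ from $p$ consists of two skeletons of $t$: from $p$ to some $r$, and from $r$ to $r$. The second must contain a marked edge.

A *certificate* consists of a skeleton of $W_0$ from the initial state for $\mathcal L$, and skeletons of $W_1$ and $W_2$ from the initial state for the complement. It has $3+30+16=49$ edges, whatever $N$ is. A test *realizes* the certificate if, for each edge $(p,q)$, the word assigned to its variable labels a path from $p$ to $q$, which contains an accepting transition if the edge is marked.

**Lemma 3.4 (Certificates).** A test that realizes a certificate is a trap. For every trap there is a trap of at least the same depth that realizes a certificate.

*Proof.* Write $w\approx w'$ if the two words connect the same pairs of states of $\mathcal C$, and also connect the same pairs through an accepting transition. This is a congruence of finite index. We may therefore choose $N\ge3$ so that, in addition, $w^Nw^N\approx w^N$ for all $w$.

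Given a realized certificate, repeat the middle part of each $N$-th power $N-2$ times, and repeat the second part of each ω-power forever. The resulting accepting runs show that the test is a trap.

Conversely, replace a trap $(x,u,v,y)$ by $(x^N,\,u,\,v^N,\,y(\bar x\bar u)^{N-1})$. The new word $\bar x\bar u$ is equivalent to the old word $(\bar x\bar u)^N$ under both congruences. So the memberships of $W_0,W_1,W_2$ are unchanged, and the depth does not decrease. Now each of the words $w\in\{x,v,\bar x\bar u\}$, which are the bases of all the powers, satisfies $ww\approx w$.

We claim that if a finite subexpression labels a path from $p$ to $q$, then it has a realized skeleton from $p$ to $q$, with a marked edge if the path contains an accepting transition. The proof is by induction, and variables and concatenation are immediate.

For a power with base $w$, we have $w^N\approx w^{n+2}$, so there is a path of the same kind labeled $w^{n+2}$. Two of its $n+1$ inner cut points carry the same state $r$. They split the path into three pieces labeled by positive powers of $w$. Each such power is $\approx w$, so the induction hypothesis applies to all three.

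Finally, an accepting run on $w^\omega$ visits some state $r$ at two inner cut points with an accepting transition between them. The same argument gives a skeleton for the ω-power. ∎

**Theorem 3.5 (Complexity).** Deciding whether a specification is forgiving is NL-complete for deterministic parity automata, and PSPACE-complete for nondeterministic Büchi automata and for LTL. The same upper bounds hold for deciding $d(\mathcal L)\ge k$, given $k\in\mathbb N\cup\{\infty\}$, and for deciding tolerance.

*Proof.* Fix a certificate. The nonempty words that meet all the requirements on one variable are recognized by a product automaton, with one copy of $\mathcal C$ and one acceptance flag per edge. The common prefixes of an admissible $x$ and an admissible $u$ are therefore recognized by an automaton with at most $K=4(2n)^{49}$ states. By pumping, a common prefix of length $K$ yields arbitrarily long ones. Thus $d(\mathcal L)<K$ or $d(\mathcal L)=\infty$.

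To check $d(\mathcal L)\ge k\ge1$, guess a certificate. Then guess the four words letter by letter, with $x$ and $u$ agreeing on their first $\min(k,K)$ letters. This stores only a counter and a constant number of states of $\mathcal C$. Omitting the skeleton of $W_1$ gives a procedure for non-tolerance.

For a deterministic parity automaton, $\mathcal C$ can be built in logarithmic space. For a Büchi automaton or an LTL formula, it has exponential size and can be explored in polynomial space (Sistla, Vardi and Wolper 1987; Vardi and Wolper 1994). The upper bounds follow from NL = coNL and NPSPACE = PSPACE.

For hardness, let $p$ be a fresh proposition and consider $\mathcal L\wedge\mathsf Xp$. If $\mathcal L$ is empty, there is no trap. Otherwise take an accepted word $uv^\omega$, and let $x$ be the first letter of $u$ followed by $\emptyset$. Every word beginning with $x$ is rejected, so there is a trap. Emptiness is NL-hard for deterministic parity automata and PSPACE-hard for LTL (Sistla and Clarke 1985).

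For Büchi automata, we use that universality is PSPACE-hard for two-letter nondeterministic finite automata in which all states are final (Kao, Rampersad and Shallit 2009). Read such an automaton over $\Sigma=2^{\{p\}}$ as a Büchi automaton with all transitions accepting, and let $\mathcal K$ be its language. Put $\mathcal L=\Sigma\,\{p\}\,\Sigma^\omega\cup\Sigma\,\emptyset\,\mathcal K$, where $\{p\}$ and $\emptyset$ are the two letters. If the finite automaton is universal, König's lemma gives $\mathcal L=\Sigma^\omega$. If it rejects $w$, then $x=\emptyset\emptyset w$ and $u=\emptyset\{p\}$ form a trap with any $v,y$. ∎

## 4 Single-Life RL for Qualitative Objectives

We now solve Problem 1. The first three lemmas show that a learner can recover from anything that happens after time $d(\mathcal L)$. The fourth turns a trap into an environment that punishes earlier mistakes.

The difficulty in the first part is that Definition 3.1 concerns individual words, which an agent cannot force in a stochastic environment. We overcome it by choosing words that cover whole components.

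**Lemma 4.1 (Sweeping Loops).** Let $G$ be a communicating labeled MDP and $z$ a state. There is a nonempty loop at $z$ whose lift from $(z,p)$, for every $p\in Q$, enters a bottom component of $G\times\mathcal D$ and visits all its states.

*Proof.* Start with any nonempty loop and treat the states $p\in Q$ in turn. Lift the current loop from $(z,p)$. Extend the lift into a bottom component, through all its states, and on to a state over $z$. Its projection is the new loop. Later extensions preserve the property for $p$. ∎

Such a *sweeping* loop visits every state of $G$. It remains sweeping when another loop is placed before it.

**Lemma 4.2 (Recovery).** Let $\mathcal M$ be communicating and let $h$ be a history of length $k\ge d(\mathcal L)$. Let $E$ be an accepting end-component and $B$ a bottom component of $\mathcal M\times\mathcal D$, both reachable from $h$. Then $B$ contains an accepting end-component $E'$ with $g(E')\ge g(E)$. If $\mathcal L$ is tolerant, then $B$ itself is accepting.

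*Proof.* Fix a state $z=(s,q)$ of $E$. Choose four paths, which we identify with their labels.

- The path $x$ properly extends $h$ until its lift is in $B$, returns to $s_0$, and then follows a sweeping loop of $\mathcal M$.
- The path $u$ properly extends $h$, and its lift ends in $z$.
- The path $v$ is a sweeping loop of $E$ at $z$.
- The path $y$ is a nonempty path from $s$ to $s_0$.

The lift of $uv^\omega$ visits exactly the states of $E$ infinitely often, so $W_0\in\mathcal L$. The words $x$ and $u$ share their first $k+1$ letters, so the test is not a trap. Both $W_1$ and $W_2$ are labels of runs whose lifts enter $B$. There are two cases.

1. *$W_2\in\mathcal L$.* This always holds when $\mathcal L$ is tolerant. Once the lift of $W_2$ is in $B$, every copy of $x$ visits all of $B$. Hence $B$ is accepting. Since $B$ is closed under all actions and contains a state over $s$, any strategy in $E$ can be copied in $B$. Take $E'=B$.

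2. *$W_1\in\mathcal L$.* When the suffix $v^\omega$ begins, the lift of $W_1$ is at some $(s,p)\in B$. Lift $v^\omega$ to $E\times\mathcal D$ from $(z,p)$. Since $v$ is sweeping, the states visited infinitely often form a bottom component $Z$ of $E\times\mathcal D$.

   Let $E'$ be the image of the states and actions of $Z$ under $((s',q'),p')\mapsto(s',p')$. It is closed and strongly connected because $Z$ is. Its states are those that the lift of $W_1$ visits infinitely often, so it lies in $B$ and is accepting. A strategy in $E$ can be copied in $E'$ by keeping $q'$ in memory, which gives $g(E')\ge g(E)$. ∎

The next lemma uses the familiar device of treating the transitions seen so far as if they were all the transitions (Esparza et al. 2020; Le et al. 2024).

**Lemma 4.3 (Explore and Commit).** There is a learner with the following property. If it takes over after a history $h$, and every bottom component reachable from $h$ contains an accepting end-component, then the run satisfies $\mathcal L$ almost surely.

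*Proof.* The learner records the set $O$ of observed transitions. A *candidate* is a sub-MDP of the product that uses only pairs $(s,a)$ already tried, and that would be an accepting end-component if $O$ contained all their transitions.

While exploring, the learner chooses actions uniformly. As soon as its current state lies in a candidate $C$, it commits to $C$ and chooses uniformly among the actions of $C$. It returns to exploring whenever $O$ grows.

Since $O$ grows finitely often, the learner eventually either stays committed to one candidate $C$ or explores forever. In the first case the run stays in $C$. By Fact 1 it almost surely visits every state of $C$ infinitely often, so it is accepting.

In the second case, the run almost surely enters a bottom component and takes all its transitions infinitely often. An accepting end-component inside it then becomes a candidate and is visited, which forces a commitment. So the second case has probability zero. ∎

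### Lock Construction

Given a test, put
$$f=(\bar x\bar u)^N\bar x,\qquad e=v^N,\qquad r=y(\bar x\bar u)^{N-1}\bar x .$$
Let $\Gamma$ be the deterministic MDP formed by two cycles that share only $s_0$. One has states $s_0=s^f_1,s^f_2,\dots$ and spells $f$. The other has states $s_0=s^u_1,s^u_2,\dots$ and spells $uer$. One extra action leads from the last state of the segment $e$ to its first state.

The MDP $\Gamma$ is communicating. Every excursion from $s_0$ spells $f$, a word of $ue^+r$, or $ue^\omega=W_0$. Call a run *spoiled* if its first excursion returns to $s_0$ along the cycle for $f$.

**Lemma 4.4 (Spoiled Runs).** A spoiled run that eventually stays in the loop $e$ satisfies $\mathcal L$ if and only if $W_1\in\mathcal L$. Any other spoiled run satisfies $\mathcal L$ if and only if $W_2\in\mathcal L$.

*Proof.* Every word of $ue^+r$ is equivalent to $(\bar u\bar x)^N$. Make this replacement in each such excursion, and then contract each factor $\bar x\bar x$ to $\bar x$. A run with infinitely many excursions becomes $(\bar x\bar u)^\omega=W_2$. A run with $j\ge1$ completed excursions becomes $(\bar x\bar u)^{jN}\bar x\,uv^\omega$, and $(\bar x\bar u)^{jN}\equiv(\bar x\bar u)^N$. ∎

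**Theorem 4.5 (Competitive Ratio).** For every ω-regular $\mathcal L$ and every $m\ge2$,
$$\mathrm{CR}_m(\mathcal L)=m^{-d(\mathcal L)},$$
where $m^{-\infty}=0$. The upper bound already holds on deterministic MDPs of value one.

*Proof.* We prove the two inequalities in turn.

1. *Lower bound.* Suppose $d=d(\mathcal L)$ is finite. Play uniformly for $d$ steps, and then follow Lemma 4.3. Let $H$ be the set of histories of length $d$ from which an accepting end-component is reachable. Let $t(h)$ be the product of the transition probabilities along $h$.

   Any strategy produces $h$ with probability at most $t(h)$, so $\mathrm{val}_{\mathcal M}\le\sum_{h\in H}t(h)$. Our learner produces $h$ with probability at least $m^{-d}t(h)$. For $h\in H$ it then succeeds almost surely, by Lemmas 4.2 and 4.3.

2. *Upper bound.* There is nothing to prove if $d(\mathcal L)=0$. Take a trap of depth at least $k\ge1$. For each key $\kappa\in\{1,\dots,m\}^k$, modify $\Gamma$ as follows. For $i\le k$, the state $s^u_i$ has actions $1,\dots,m$. Action $\kappa_i$ leads to $s^u_{i+1}$, and the others lead to $s^f_{i+1}$.

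   The states $s^u_i$ and $s^f_i$ have the same label for $i\le k$. So excursions spell the same words as before, and Lemma 4.4 still applies. The MDP is communicating. It has value one because it can produce $W_0$. A learner whose first $k$ actions differ from $\kappa$ produces a spoiled run and fails.

   While it plays correctly, the learner sees $s^u_1,s^u_2,\dots$, whatever the key is. Its probabilities of entering the correct key therefore sum to one over the $m^k$ keys. For some key, this probability is at most $m^{-k}$. ∎

A *reset* returns the environment to $s_0$ and starts a new life. The learner keeps its memory and is judged only on its last life.

**Theorem 4.6 (Characterization).** For an ω-regular language $\mathcal L$, the following are equivalent. Here $\mathcal M$ ranges over all communicating MDPs.

1. $\mathcal L$ is forgiving.
2. Some learner satisfies $\mathcal L$ with probability $\mathrm{val}_{\mathcal M}$ on every $\mathcal M$.
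3. $\mathrm{val}_{\mathcal M}\in\{0,1\}$ for every $\mathcal M$.
4. $\mathrm{val}_{\mathcal M}(h)=\mathrm{val}_{\mathcal M}$ for every $\mathcal M$ and every history $h$.
5. For some $k$, a learner that uses at most $k$ resets satisfies $\mathcal L$ almost surely on every $\mathcal M$ of value one.

*Proof.* Assume (1). If no accepting end-component is reachable, every history has value zero. Otherwise Lemma 4.2, applied to the history of length zero, puts an accepting end-component in every reachable bottom component. The learner of Lemma 4.3 then succeeds almost surely after every history. This proves (2)–(5).

Now suppose there is a trap. Theorem 4.5 refutes (2). Let $\Gamma_{1/2}$ be $\Gamma$ with a single action at $s_0$, leading to $s^u_2$ or $s^f_2$ with equal probability. The two outcomes have values one and zero, so the value is $1/2$. This refutes (3) and (4).

To refute (5), give $s_0$ the actions $1,\dots,k+3$. For a nonempty proper subset $J$ of them, define $\Gamma_J$ by letting the actions in $J$ toss the coin of $\Gamma_{1/2}$, while the others lead surely to $s^u_2$. Each $\Gamma_J$ is communicating and has value one. Suppose a learner with at most $k$ resets succeeds almost surely on all of them.

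We show by induction on $j\le k+1$ that some $\Gamma_J$ with $|J|\le j+1$ has a finite interaction of positive probability that contains at least $j$ resets and ends at the start of a life. For $j=0$, take $J=\{1\}$.

For the step, extend the interaction with positive probability until the learner takes the first action $a$ of some life. Put $J'=J\cup\{a\}$, which is still a proper subset. Every transition of $\Gamma_J$ is a transition of $\Gamma_{J'}$. So in $\Gamma_{J'}$ the same interaction, followed by a move to $s^f_2$, has positive probability. That life is spoiled, so the learner must reset again.

The case $j=k+1$ contradicts the bound on resets. ∎

Kazemi et al. (2026) prove (3) for absolute liveness. Theorem 4.6 shows that this zero–one law is equivalent to learnability. Item (4) also covers methods that first train and then adopt a policy in the same life: outside the forgiving class, training can destroy the value that the policy was meant to attain.

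### Extension to Weakly Communicating MDPs

A language is *prefix-independent* if adding or deleting a finite prefix never affects membership. The nonempty ones are the *fairness* specifications. Let $d_{\mathrm w}(\mathcal L)$ be the least $k$ such that $w^{-1}\mathcal L=\{\alpha:w\alpha\in\mathcal L\}$ is prefix-independent for all $w\in\Sigma^{k+1}$, or $\infty$ if there is no such $k$.

**Theorem 4.7 (Weak Communication).** On weakly communicating MDPs with at most $m\ge2$ actions per state, the competitive ratio of $\mathcal L$ is $m^{-d_{\mathrm w}(\mathcal L)}$.

*Proof.* For the lower bound, it suffices to replace Lemma 4.2 in the proof of Theorem 4.5. Let $h$ have length $d_{\mathrm w}(\mathcal L)$, and let an accepting end-component $E$ and a bottom component $B$ be reachable from $h$.

The component $B$ projects onto the unique maximal end-component of $\mathcal M$. So there are states $(s,q)\in E$ and $(s,p)\in B$ over the same $s$. Both are reached by proper extensions of $h$, so by prefix-independence $q$ and $p$ accept the same language. A strategy that wins almost surely from $(s,q)$ therefore does so from $(s,p)$. By Fact 1, $B$ contains an accepting end-component.

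For the upper bound, let $k$ be an integer with $1\le k\le d_{\mathrm w}(\mathcal L)$. There are $w\in\Sigma^k$ and $\sigma\in\Sigma$ with $w^{-1}\mathcal L\ne(w\sigma)^{-1}\mathcal L$. These ω-regular languages differ on some word $tv^\omega$, and we may take $t$ nonempty. Name the words $wt$ and $w\sigma t$ as $u$ and $x$ in such a way that $uv^\omega\in\mathcal L$ and $xv^\omega\notin\mathcal L$.

Let two paths from $s_0$, spelling $u$ and $x$, lead into one cycle spelling $v$. This MDP is weakly communicating. Install a key of length $k$ as in Theorem 4.5. The same count gives the bound $m^{-k}$. ∎

Kazemi et al. (2026) assume fairness when they pass to weakly communicating MDPs. Theorem 4.7 shows that this assumption is necessary for optimal learning in one life, except that the specification may depend on the first letter.

## 5 Single-Life RL for Lexicographic Objectives

We turn to Problem 2. The translation of Kazemi et al. (2026) lets the agent send the automaton back to its initial state. This is unsound for forgiving specifications in general, since it would, for instance, erase the parity in Example 3.3. Lemma 4.2 makes it unnecessary, because every reachable bottom component already contains a solution as good as any other.

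### Reward Machine Construction

We keep the random checking bit $b$ of Kazemi et al. and add the usual guess $j$ of the dominating even priority. Let $I=\{0,2,\dots,j_{\max}\}$, where $j_{\max}$ is even and at least every priority. For $0<\beta<1$ and $c<0$, the machine $\mathcal R$ has states $Q\times I\times\{0,1\}$ and starts in $(q_0,0,0)$.

At a state $(s,q,j,b)$ of $\mathcal M\times\mathcal R$, the agent chooses $a\in A(s)$ and the next guess $j'\in I$. The pair $(s,q)$ moves as in $\mathcal M\times\mathcal D$. If $b=0$, the bit becomes $1$ with probability $\beta$. If $b=1$, it returns to $0$ exactly when $\Omega(q)=j$. The step is a *fault* if $j'\ne j$ or $\Omega(q)>j$. Its reward is
$$\rho(s,a,s')-2b+c\cdot\mathbf 1[\text{fault}].$$
The product can be simulated without knowing $T$. We call $\rho$ the *external* reward.

**Theorem 5.1 (Average-Reward Translation).** Let $\mathcal L$ be forgiving, $\mathcal M$ communicating, and $0<\varepsilon<1$. For every sufficiently small $\beta>0$ there is $c^*<0$ such that the following holds for all $c<c^*$.

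Let $P$ be a set of reachable states of $\mathcal M\times\mathcal R$ that is closed under all actions. Let $\sigma$ be a pure stationary strategy that maximizes the average reward from every state of $P$. If $\sigma$ is adopted after any history ending in $P$, then the whole run satisfies $\mathcal L$ with probability $\mathrm{val}_{\mathcal M}$, and the external average reward is at least $\mathrm{lex}_{\mathcal M}-\varepsilon$.

*Proof.* For fixed $\beta$, the transition probabilities do not depend on $c$. Let $\eta>0$ be a lower bound on all positive stationary frequencies of faults, over the finitely many recurrent classes of pure stationary strategies. Put $c^*=-3/\eta$. For $c<c^*$, every recurrent class is of one of three kinds.

- It has a fault. Its average reward is then below $-2$.
- It has no fault, so $j$ is constant, and it avoids priority $j$. Then $b=1$ throughout, and its average reward is its external average minus $2$, hence at most $-1$.
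- It has no fault and contains priority $j$. Runs that enter it then satisfy $\mathcal L$ almost surely, and its external average is at least its average reward.

By Theorem 4.6 there are two cases.

1. *$\mathrm{val}_{\mathcal M}=0$.* Then $\mathrm{lex}_{\mathcal M}=g(\mathcal M)$, and no class of the third kind is reachable. Guessing $j_{\max}$ and optimizing $\rho$ earns at least $g(\mathcal M)-2\ge-2$ from every state. So every recurrent class of $\sigma$ in $P$ is of the second kind and has external average at least $g(\mathcal M)$.

2. *$\mathrm{val}_{\mathcal M}=1$.* Let $g^*$ be the largest $g(E)$ over reachable accepting end-components $E$ of $\mathcal M\times\mathcal D$. A strategy that satisfies $\mathcal L$ almost surely settles in such an $E$ almost surely. By Fact 2 and the strong law for bounded martingale differences, its empirical average then has limit superior at most $g(E)$. The reverse Fatou lemma gives $\mathrm{lex}_{\mathcal M}\le g^*$.

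   By Lemma 4.2, a random walk from any reachable state almost surely meets an accepting end-component $E$ with $g(E)=g^*$. On arrival, set $j$ to the largest priority of $E$. From then on, play a maximizing action of Fact 2 when $b=0$, and a uniformly random action of $E$ when $b=1$. No further faults occur.

   Each stay in $b=1$ has expected length at most some $\tau$ that depends only on $E$. So the long-run frequency of $b=1$ is at most $\beta\tau$. Put $D=1+\max\psi-\min\psi$. The conditional expectation of $\rho+\psi(z')-\psi(z)$ equals $g^*$ when $b=0$ and is at least $g^*-D$ when $b=1$. The terms in $\psi$ telescope, so the average reward is at least $g^*-(D+2)\beta\tau$.

   There are finitely many $E$, so for small $\beta$ this is at least $g^*-\varepsilon>-1$, whatever $c$ is. Every recurrent class of $\sigma$ in $P$ earns at least this much. It is therefore of the third kind, with external average at least $\mathrm{lex}_{\mathcal M}-\varepsilon$. ∎

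Taking $\rho=0$ gives a translation for the specification alone. The product need not be communicating. However, an agent that gives every action a probability bounded away from zero almost surely enters a bottom component $P$. From then on it faces a communicating MDP, which is the structural hypothesis of Differential Q-learning (Wan, Naik and Sutton 2021).

Theorem 5.1 concerns optimal policies of the product, and its parameters depend on $\mathcal M$. We finally ask when one learner can be exactly optimal for both objectives on its own run.

**Theorem 5.2 (Exact Lexicographic Learning).** For an ω-regular language $\mathcal L$, the following are equivalent.

1. $\mathcal L$ is tolerant.
2. Uniformly random play satisfies $\mathcal L$ with probability $\mathrm{val}_{\mathcal M}$ on every communicating MDP.
3. Some learner attains both $\mathrm{val}_{\mathcal M}$ and $\mathrm{lex}_{\mathcal M}$ on every communicating MDP and for every reward function.

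*Proof.* Assume (1). By Lemma 4.2, either the value is zero or all reachable bottom components are accepting. This gives (2).

For (3) we alternate exploration and exploitation, as Křetínský, Pérez and Raskin (2018) do. In phase $i$, take $i$ uniformly random steps and estimate $T$ from them. Then execute, $i$ times in a row, a strategy that is optimal for the estimate over the horizon $H_i=\lceil\log(i+1)\rceil$. By Fact 1, the run almost surely enters a bottom component and visits all its states infinitely often. It therefore satisfies $\mathcal L$ with probability $\mathrm{val}_{\mathcal M}$.

The random walk on $\mathcal M$ is irreducible, so each state–action pair is sampled a number of times linear in $i$, except with probability $O(1/i)$. The expected estimation error is thus $O(i^{-1/2})$, and it changes $H_i$-step total rewards by $O(H_i^2i^{-1/2})$. By Fact 2, the optimal $H_i$-step total is at least $H_i\,g(\mathcal M)-O(1)$. Hence the expected reward per step in phase $i$ is at least
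$$g(\mathcal M)-O(H_ii^{-1/2}+1/H_i).$$
Each phase is asymptotically negligible compared with the time before it. So the average reward is $g(\mathcal M)$, which no strategy exceeds.

Now suppose some test has $W_0\in\mathcal L$ and $W_2\notin\mathcal L$. If it is a trap, Theorem 4.6 refutes (2) and (3). So assume $W_1\in\mathcal L$. Replacing $u$ by $uv^N$, we may also assume $|u|\ge2$.

By Lemma 4.4, the MDP $\Gamma_{1/2}$ has value one, and a spoiled run satisfies $\mathcal L$ exactly when it eventually stays in the loop $e$. Random play does so with probability zero, which refutes (2).

To refute (3), replace the segment $e$ by three copies, paying $1/2$, $1$, and $0$ per step. All other steps pay $0$. At the end of $u$, the agent has two options. The *safe* option enters the first copy. The *risky* option enters the second copy with probability $\theta\in(0,1)$ and the third otherwise. At the end of a copy, the agent may repeat the same option or leave along $r$.

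This MDP is communicating and has value one. Under every strategy, the limit superior of the empirical average is almost surely at most $\max(1/2,\theta)$. Settling on the better option attains this bound while satisfying $\mathcal L$, so the bound equals $\mathrm{lex}_{\mathcal M}$. By the reverse Fatou lemma, a learner as in (3) has limit superior equal to $\max(1/2,\theta)$ almost surely.

Take $\theta=1/4$. On spoiled runs the learner must almost surely settle on one option, and that option must be the safe one. So there is a history after which, with positive probability, it stays in the safe copy forever. This history also has positive probability when $\theta=3/4$, and the continuation uses no transition that depends on $\theta$. Thus for $\theta=3/4$ the empirical average tends to $1/2$ with positive probability, a contradiction. ∎

## 6 Related Work

**Average-Reward RL for Formal Specifications.** The closest work is that of Kazemi et al. (2022, 2026), who give sufficient conditions: absolute liveness for communicating MDPs and fairness for weakly communicating ones. To our knowledge, no necessary and sufficient condition was known. Theorem 5.1 covers more specifications than their translation. It needs a deterministic automaton, however, whereas theirs accepts good-for-MDP automata, which can be smaller.

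**Learning with Resets.** Yang, Littman and Carbin (2022) and Alur et al. (2022) prove limits on PAC learning of temporal objectives. Le et al. (2024) translate all ω-regular objectives into average rewards and learn optimal policies in the limit. These works evaluate a policy on a fresh run, so training cannot spoil the specification. Esparza et al. (2020) enforce any ω-regular property of positive probability on an unknown Markov chain with an almost surely finite number of restarts. Theorem 4.6 identifies when a bound on resets that is uniform over communicating MDPs is possible.

**Mean Payoff under Omega-Regular Constraints.** Křetínský, Pérez and Raskin (2018) learn along one run under a parity constraint. They assume that the transition graph and a lower bound on the probabilities are known. They obtain exact optimality in good end-components and show by examples that it can fail elsewhere. Theorem 5.2 builds on these ideas to classify specifications when the graph is unknown.

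**Recoverability and Liveness.** Conditions under which an agent can make up for any finite history are well known in general RL (Hutter 2002; Ryabko and Hutter 2008), where they are assumptions on the environment. Relative liveness (Ultes-Nitsche and Wolper 2001) and relative counterability (Kupferman and Vardi 2015) ask whether the prefixes of one given system can be extended to satisfy a property. Forgiveness quantifies over all communicating systems. Our word arguments use standard congruences and idempotent powers (Perrin and Pin 2004), and combination locks are a standard source of lower bounds in RL.

## 7 Conclusion

The price of learning an ω-regular specification in one life is determined by a single computable number, the depth of its deepest trap. The specifications with no traps form the largest class for which continuing RL in unknown communicating MDPs loses nothing, and all of them admit a model-free average-reward translation. Exact optimality for an additional mean-payoff objective narrows the class to the specifications for which random play is optimal.

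Our guarantees concern infinite runs and give no convergence rates. The competitive ratio on smaller classes of environments, such as ergodic MDPs, remains to be determined.
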